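# Directional regularity: A short proof of concentration by scale invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kassi and Wang stated an exponential inequality for an estimator of the direction of anisotropy in bivariate functional data. We give a short, self-contained proof, based on the fact that the estimator is a scale-invariant, locally Lipschitz function of four sample means. Their statement leaves the assumptions unspecified. We assume independent surfaces with sub-Gaussian presmoothed increments, a small spacing $\Delta$, and a presmoothing error that is small relative to the increments. With the estimator centred at its population value, we obtain their bound with one logarithm to spare. For Gaussian increments, $\Delta$ disappears from the bound. We also determine when the inequality holds around the true parameter, which it does not always do.

**Résumé**

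Nous donnons une preuve courte, par invariance d'échelle, de l'inégalité de concentration de Kassi et Wang, l'estimateur étant centré en sa valeur théorique. Nous supposons les surfaces indépendantes, les accroissements prélissés sous-gaussiens, l'espacement petit et l'erreur de prélissage petite devant les accroissements.

## 1 Introduction

### 1.1 Motivation

A random surface can be smoother along one direction than along all the others. The basic example is

$$X(\mathbf s)=B_1(\langle \mathbf s,\mathbf u_1\rangle)+B_2(\langle \mathbf s,\mathbf u_2\rangle),\tag{1}$$

where $(\mathbf u_1,\mathbf u_2)$ is the canonical basis rotated by an unknown angle $\alpha$, and $B_1,B_2$ are independent fractional Brownian motions with Hurst indices $H_1\ne H_2$. Knowing $\alpha$ allows such surfaces to be smoothed in the right coordinates. Kassi and Wang (2024a) construct an estimator $\widehat g$ of $|\tan\alpha|$ or $|\cot\alpha|$ from the increments of $N$ surfaces at spacings $\Delta$ and $2\Delta$. With $H=\min\{H_1,H_2\}$, their Theorem 1 reads

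$$\mathbb P\big(|\widehat g-g(\alpha,\Delta)|\ge u\big)\le C_1\exp\Big(-C_2Nu^2\frac{\Delta^{2H}}{\log^2\Delta}\Big),\qquad u\in(0,1).\tag{2}$$

The estimator is a ratio of two small random quantities, raised to the random power $1/(2\widehat H)$. Exponential bounds for regularity estimators such as $\widehat H$ are due to Golovkine et al. (2022, 2023) for curves and to Kassi et al. (2023) for surfaces. Kassi and Wang (2024a) print no proof of (2), and the closest work is their longer paper, Kassi and Wang (2024b). We describe that paper and Kassi et al. (2023) from memory, not having had their texts at hand. As we recall it, the method proceeds in stages. It applies Bernstein's inequality to the mean squared increments, proves a separate concentration bound for $\widehat H$, and carries both through the ratio and the random power.

We replace these stages by one deterministic observation. Dividing all four mean squared increments by $\Delta^{2H}$ leaves $\widehat g$ unchanged, and brings their expectations near a point that does not depend on $\Delta$. Near that point, $\widehat g$ is a Lipschitz function of the four means. The only probabilistic step left is a Chernoff bound for a sample mean, and $\widehat H$ never has to be analysed. This is the familiar delta method, in non-asymptotic form, applied after rescaling.

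The whole proof consists of Lemma 1 (a triangle inequality), Lemma 2 (the Chernoff bound) and the argument that joins them. Lemma 1 takes the place of Lemma 1 and Proposition 1 of Kassi and Wang (2024a), to whom the underlying identity for the angle is due. Lemma 2 is a form of Theorem 1.3 of Jeong et al. (2021). We prove both lemmas directly.

Kassi and Wang (2024a) neither list their assumptions nor give a separate definition of the centre $g(\alpha,\Delta)$, so Section 2 makes both explicit. Under those assumptions, Theorem 1 proves a stronger form of (2), for every $N$ and every $u\in(0,1)$, with the population value of $\widehat g$ as centre. With the true parameter as centre, (2) can fail when the bias is unrestricted (Section 4.2). Corollary 1 gives the necessary and sufficient restriction.

## 2 Methodology

### 2.1 Data setting

Let $X$ be a second-order process on $\mathcal T\subset\mathbb R^2$, and fix an interior point $\mathbf t$. Copies $X^{(1)},\dots,X^{(N)}$ of $X$ are observed with noise at finitely many points, and $\widetilde X^{(j)}$ is an approximation of $X^{(j)}$ built from its observations. The design and the noise enter only through (A2) and (A3) below, and through the risk

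$$R_2=\max_{j}\,\sup_{\mathbf s\in\mathcal T}\mathbb E\big|\widetilde X^{(j)}(\mathbf s)-X^{(j)}(\mathbf s)\big|^2 .$$

For $\Delta>0$ and $i,k\in\{1,2\}$, the observable increments along the canonical vectors $\mathbf e_1,\mathbf e_2$ are

$$D^{(j)}_{ik}=\widetilde X^{(j)}\big(\mathbf t-\tfrac{k\Delta}2\mathbf e_i\big)-\widetilde X^{(j)}\big(\mathbf t+\tfrac{k\Delta}2\mathbf e_i\big).$$

### 2.2 Problem formulation

For a unit vector $\mathbf v$, write

$$\theta_{\mathbf v}(\mathbf s,\delta)=\mathbb E\Big[\big\{X(\mathbf s-\tfrac\delta2\mathbf v)-X(\mathbf s+\tfrac\delta2\mathbf v)\big\}^2\Big].$$

Let $\mathbf u_1=(\cos\alpha,\sin\alpha)$ and $\mathbf u_2=(-\sin\alpha,\cos\alpha)$. We make three assumptions.

**(A1) Anisotropy.** We have $\alpha\in(0,\pi)\setminus\{\pi/2\}$. There are $H_1\neq H_2$ in $(0,1)$, $\beta>0$, and positive Lipschitz functions $L_1,L_2$ on a neighbourhood of $\mathbf t$ such that, uniformly for $\mathbf s$ in that neighbourhood,

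$$\theta_{\mathbf u_\ell}(\mathbf s,\delta)=L_\ell(\mathbf s)\delta^{2H_\ell}+O(\delta^{2H_\ell+\beta})\quad\text{as }\delta\to0,\qquad \ell=1,2.$$

**(A2) Replication.** The surfaces $\widetilde X^{(1)},\dots,\widetilde X^{(N)}$ are independent.

**(A3) Tails.** For a constant $K\ge e$, we have $\mathbb E\exp\{(D^{(j)}_{ik})^2/K\}\le2$ for all $i,j,k$.

Assumption (A1) is the setting of Kassi and Wang: constant regularities, with neither canonical vector pointing in the smoothest direction. Positivity of $L_\ell$ is what makes $H_\ell$ identifiable. Assumption (A2) allows random designs and heteroscedastic noise. Assumption (A3) follows from the moment conditions usual in this literature (Section 4.1), and it does not require the tails to shrink with $\Delta$.

Our results require that

$$\eta=\Delta^{\gamma}+\frac{\sqrt{R_2}}{\Delta^{H}},\qquad\text{where } H=\min\{H_1,H_2\},\quad\gamma=\min\{\beta,|H_1-H_2|\}<1,$$

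lie below a fixed constant. Kassi and Wang assume $R_2\le\mathcal L\mathfrak m^{-\nu}$, where $\mathfrak m$ measures the number of points per surface. In that case it is enough that $\Delta$ be below a constant and $\mathfrak m^\nu\Delta^{2H}$ above a constant.

Let $\mathbf u_\ell$ be the rougher of the two directions, so that $H_\ell=H$. Put

$$a_i=|\langle\mathbf e_i,\mathbf u_\ell\rangle|>0,\qquad x^*_{ik}=L_\ell(\mathbf t)\,(ka_i)^{2H}>0 .$$

**Lemma 1.** *Under (A1), there are constants $\eta_1,A_1>0$, depending only on the quantities in (A1), such that $\eta\le\eta_1$ implies*

$$\big|\Delta^{-2H}\,\mathbb E(D^{(j)}_{ik})^2-x^*_{ik}\big|\le A_1\eta\qquad\text{for all }i,j,k.$$

*Proof.* Go from $\mathbf t-\frac{k\Delta}2\mathbf e_i$ to $\mathbf t+\frac{k\Delta}2\mathbf e_i$ in two steps. The first is parallel to $\mathbf u_\ell$ and has length $ka_i\Delta$. The second is perpendicular to it and has length at most $2\Delta$. Both stay within $O(\Delta)$ of $\mathbf t$. Then $D^{(j)}_{ik}$ is the sum of two increments of $X^{(j)}$ and two signed approximation errors.

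By (A1), the $L^2$ norms of the two increments are

$$\Delta^H\big\{\sqrt{x^*_{ik}}+O(\Delta^{\beta\wedge1})\big\}\qquad\text{and}\qquad O\big(\Delta^{H+|H_1-H_2|}\big).$$

Each error has norm at most $\sqrt{R_2}$. The triangle inequality gives $\Delta^{-H}\|D^{(j)}_{ik}\|_{L^2}=\sqrt{x^*_{ik}}+O(\eta)$, and squaring proves the claim. ∎

### 2.3 Estimating equations

Let $\widehat\theta\in\mathbb R^4$ have coordinates $\widehat\theta_{ik}=N^{-1}\sum_{j}(D^{(j)}_{ik})^2$. The estimators of Kassi and Wang are

$$\widehat H=\min_{i=1,2}\frac{\log\widehat\theta_{i2}-\log\widehat\theta_{i1}}{2\log2},\qquad \widehat g=\big(\widehat\theta_{21}/\widehat\theta_{11}\big)^{1/(2\widehat H)}.$$

The target is $|g(\alpha)|$, where $g=\tan$ if $H_1<H_2$ and $g=\cot$ otherwise.

On the open cone $U=\{x\in\mathbb R^4:0<x_{i1}<x_{i2},\ i=1,2\}$, define

$$h(x)=\min_{i=1,2}\log_2\frac{x_{i2}}{x_{i1}},\qquad \Phi(x)=\Big(\frac{x_{21}}{x_{11}}\Big)^{1/h(x)}.$$

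Then $\widehat g=\Phi(\widehat\theta)$ whenever $\widehat\theta\in U$. Our bounds hold whatever nonnegative value $\widehat g$ takes outside this event. We use three properties of $\Phi$.

- It is scale invariant: $\Phi(\lambda x)=\Phi(x)$ for $\lambda>0$, because only ratios appear.
- It is locally Lipschitz on $U$, because $h$ is positive there and is the minimum of two smooth functions.
- We have $x^*\in U$ and $h(x^*)=2H$, so $\Phi(x^*)=a_2/a_1=|g(\alpha)|$.

### 2.4 Centring issues

The population value of the estimator is

$$g_\Delta=\Phi(\mathbb E\widehat\theta).$$

Suppose the $\widetilde X^{(j)}$ are i.i.d., their law and $\Delta$ are fixed, and $\mathbb E\widehat\theta\in U$. Then $\widehat g\to g_\Delta$ almost surely as $N\to\infty$. Hence $g_\Delta$ is the only value of $g(\alpha,\Delta)$ for which (2) can hold for all $N$. We state the theorem for this centre and deduce the result for other centres from it.

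## 3 Theoretical Properties

**Theorem 1.** *Assume (A1)–(A3). There are constants $\eta_0,A_2,c>0$, depending only on $K$ and the quantities in (A1), such that the following holds whenever $\eta\le\eta_0$. The value $g_\Delta$ is well defined, $\big|g_\Delta-|g(\alpha)|\big|\le A_2\eta$, and for all $N\ge1$ and $u\in(0,1)$,*

$$\mathbb P(|\widehat g-g_\Delta|\ge u)\le8\exp\Big(-cNu^2\frac{\Delta^{2H}}{|\log\Delta|}\Big)\le8\exp\Big(-cNu^2\frac{\Delta^{2H}}{\log^2\Delta}\Big).\tag{3}$$

*If, moreover, the tails satisfy*

$$\mathbb E\exp\big\{(D^{(j)}_{ik})^2/(K\Delta^{2H})\big\}\le2\qquad\text{for all }i,j,k,\tag{4}$$

*then*

$$\mathbb P(|\widehat g-g_\Delta|\ge u)\le8\exp(-cNu^2).\tag{5}$$

The proof uses one inequality for sample means. Jeong et al. (2021) derive it from estimates of all moments, but a single pointwise bound is enough.

**Lemma 2.** *Let $W_1,\dots,W_N$ be independent and nonnegative, with $\mathbb EW_j\le M$ and $\mathbb Ee^{W_j/\kappa}\le2$, where $M\ge1$ and $\kappa\ge e$. For $0<\varepsilon\le1$,*

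$$\mathbb P\Big(\Big|\frac1N\sum_{j=1}^N(W_j-\mathbb EW_j)\Big|\ge\varepsilon\Big)\le2\exp\Big(-\frac{N\varepsilon^2}{48M\kappa\log\kappa}\Big).$$

*Proof.* Let $b=4\kappa\log\kappa\ge4\kappa$. For every $z\ge0$,

$$z^2e^{z/b}\le ebz+(b/\kappa)^2e^{z/\kappa}.$$

For $z\le b$ the first term suffices. For $z>b$ the second does, because $e^{z/b}\le e^{z/(2\kappa)}$, and $z^2e^{-z/(2\kappa)}$ decreases on $[4\kappa,\infty)$ and equals $(b/\kappa)^2$ at $z=b$.

Since $b/\kappa^2\le4/e$, we get $\mathbb E[W_j^2e^{W_j/b}]\le ebM+8b/e\le6Mb$. Taylor's bound $e^y\le1+y+y^2e^{|y|}/2$ then gives, for $|\lambda|\le1/b$,

$$\mathbb Ee^{\lambda W_j}\le1+\lambda\mathbb EW_j+3Mb\lambda^2\le\exp(\lambda\mathbb EW_j+3Mb\lambda^2).$$

By independence and Markov's inequality with $\lambda=\pm\varepsilon/(6Mb)$, each tail has probability at most $\exp\{-N\varepsilon^2/(12Mb)\}$. ∎

*Proof of Theorem 1.* Let $\|\cdot\|$ be the maximum norm on $\mathbb R^4$. Choose $r\in(0,1]$ and $\Lambda\ge1/r$, depending only on $x^*$, such that the cube $Q=\{x:\|x-x^*\|\le2r\}$ lies in $U$ and $\Phi$ is $\Lambda$-Lipschitz on $Q$. Set $\eta_0=\min\{\eta_1,r/A_1,1/e\}$ and

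$$\widehat x=\Delta^{-2H}\widehat\theta .$$

By Lemma 1, $\|\mathbb E\widehat x-x^*\|\le A_1\eta\le r$. By scale invariance, $g_\Delta=\Phi(\mathbb E\widehat x)$ is therefore well defined, and it lies within $\Lambda A_1\eta$ of $\Phi(x^*)=|g(\alpha)|$.

Suppose that $\|\widehat x-\mathbb E\widehat x\|<u/\Lambda$. Since $u/\Lambda\le r$, we have $\widehat x\in Q$, and so

$$|\widehat g-g_\Delta|=|\Phi(\widehat x)-\Phi(\mathbb E\widehat x)|<u .$$

Each of the four coordinates of $\widehat x$ is the mean of the independent variables $W_j=\Delta^{-2H}(D^{(j)}_{ik})^2$. By Lemma 1 and (A3), Lemma 2 applies to them with $M=1+\|x^*\|$ and $\kappa=K\Delta^{-2H}$. Hence

$$\mathbb P(|\widehat g-g_\Delta|\ge u)\le\mathbb P\big(\|\widehat x-\mathbb E\widehat x\|\ge u/\Lambda\big)\le8\exp\Big(-\frac{Nu^2}{48M\Lambda^2\kappa\log\kappa}\Big).$$

Finally, $\Delta\le\Delta^\gamma\le1/e$, so $|\log\Delta|\ge1$ and $\log\kappa\le(2+\log K)|\log\Delta|$. This proves (3) with $c^{-1}=48M\Lambda^2K(2+\log K)$. Under (4) we may take $\kappa=K$, which proves (5). ∎

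**Corollary 1.** *Assume (A1)–(A3) and $\eta\le\eta_0$. Let $g_0$ be any real number, and put $d=|g_0-g_\Delta|$ and $n=N\Delta^{2H}/\log^2\Delta$.*

1. *For all $u\in(0,1)$,*
$$\mathbb P(|\widehat g-g_0|\ge u)\le8e^{cnd^2}\exp(-cnu^2/4).$$
*The factor $e^{cnd^2}$ can be dropped when $u\ge2d$.*
2. *Conversely, if $d\le1$ and (2) holds with centre $g_0$, then $nd^2\le4\log(C_1+8)/\min\{c,C_2\}$.*

*Proof.* If $u\ge2d$, then $|\widehat g-g_0|\ge u$ implies $|\widehat g-g_\Delta|\ge u/2$, and (3) applies. If $u<2d$, the claimed bound exceeds $1$.

For the converse, let $d>0$. The estimator is always at distance at least $d/2$ from one of $g_0$ and $g_\Delta$. Thus $1\le C_1e^{-C_2nd^2/4}+8e^{-cnd^2/4}$, which gives the result. ∎

For centres within distance $1$ of $g_\Delta$, inequality (2) therefore holds with uniform constants exactly when $nd^2$ stays bounded.

Proposition 1 of Kassi and Wang (2024a) suggests two centres:

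$$|g(\alpha)|\qquad\text{and}\qquad\big\{\theta_{\mathbf e_2}(\mathbf t,\Delta)/\theta_{\mathbf e_1}(\mathbf t,\Delta)\big\}^{1/(2H)}.\tag{6}$$

Both have $d=O(\eta)$. For the first this is part of Theorem 1, and the second equals $|g(\alpha)|+O(\Delta^\gamma)$ by Lemma 1 with $\widetilde X^{(j)}=X^{(j)}$. With either centre, (2) thus holds for all $u\in(0,1)$ above a constant multiple of $\eta$. It holds for all $u\in(0,1)$ if $\eta=O\big(|\log\Delta|/(\sqrt N\Delta^H)\big)$.

## 4 Examples

### 4.1 Checking the tail conditions

Suppose that, for some $A>0$, all integers $p\ge1$, all $j$ and all $\mathbf s$ within distance $\Delta$ of $\mathbf t$,

$$\mathbb E|X(\mathbf s)-X(\mathbf t)|^{2p}\le p!\,A^p,\qquad\mathbb E|\widetilde X^{(j)}(\mathbf s)-X^{(j)}(\mathbf s)|^{2p}\le p!\,A^p.$$

Up to the naming of constants, these are the bivariate versions of the moment bounds in (H1) and Assumption 1 of Golovkine et al. (2023). Each $D=D^{(j)}_{ik}$ is a sum of four such terms. Minkowski's inequality gives $\mathbb ED^{2p}\le p!(16A)^p$, so

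$$\mathbb Ee^{D^2/(32A)}\le\sum_{p\ge0}2^{-p}=2 .$$

This proves (A3). If $A=O(\Delta^{2H})$, a scaled condition of the kind we recall from Kassi et al. (2023), the same computation proves (4).

Condition (4) also holds when the increments are Gaussian, provided (A1) holds and $\eta\le\eta_1$. This covers a Gaussian process with independent Gaussian noise, smoothed linearly on a fixed design. To see it, write $D=\mu+\sigma Z$ with $Z$ standard normal, and put $v=\mu^2+\sigma^2$. Then $D^2\le v(1+Z^2)$, so $\mathbb Ee^{D^2/(4v)}\le e^{1/4}\sqrt2<2$. By Lemma 1, $v=O(\Delta^{2H})$.

### 4.2 The sum of two fractional Brownian motions

Take the process (1) with $H_1<H_2$ and $\alpha=\pi/3$, and let the $\widetilde X^{(j)}=X^{(j)}$ be independent copies. For small $\Delta$, all hypotheses of Theorem 1 hold, including (4). Here $a_1=1/2$, $a_2=\sqrt3/2$, and

$$\theta_{\mathbf e_1}(\mathbf t,\delta)=(a_1\delta)^{2H_1}+(a_2\delta)^{2H_2},\qquad\theta_{\mathbf e_2}(\mathbf t,\delta)=(a_2\delta)^{2H_1}+(a_1\delta)^{2H_2}.$$

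For small $\Delta$, the ratio $\rho=\theta_{\mathbf e_2}(\mathbf t,\Delta)/\theta_{\mathbf e_1}(\mathbf t,\Delta)$ satisfies $1<\rho<(a_2/a_1)^{2H_1}$. Doubling $\delta$ multiplies each $\theta_{\mathbf e_i}$ by more than $2^{2H_1}$, so $h(\mathbb E\widehat\theta)>2H_1$. Consequently

$$g_\Delta=\rho^{1/h(\mathbb E\widehat\theta)}<\rho^{1/(2H_1)}<\tan\alpha .$$

Both centres in (6) therefore differ from $g_\Delta$. By Section 2.4, inequality (2) fails for both as $N\to\infty$ with $\Delta$ fixed. So the restriction on the bias in Corollary 1 is needed even for noiseless Gaussian data.

## References

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2022). Learning the smoothness of noisy curves with application to online curve estimation. *Electron. J. Stat.*, 16(1):1485–1560.

Golovkine, S., Klutchnikoff, N., and Patilea, V. (2023). Adaptive estimation of irregular mean and covariance functions. arXiv:2108.06507.

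Jeong, H., Li, X., Plan, Y., and Yılmaz, Ö. (2021). Sub-Gaussian matrices on sets: Optimal tail dependence and applications. arXiv:2001.10631.

Kassi, O., Klutchnikoff, N., and Patilea, V. (2023). Learning the regularity of multivariate functional data. arXiv:2307.14163.

Kassi, O. and Wang, S. (2024a). Directional regularity: Achieving faster rates of convergence in multivariate functional data. Manuscript dated February 12, 2024.

Kassi, O. and Wang, S. (2024b). Structural adaptation via directional regularity: Rate accelerated estimation in multivariate functional data. arXiv:2409.00817.
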